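\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Kernel Biclustering Realizes Every Dynamics\\ on Covariate Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel biclustering algorithm AKKB alternates between clustering the individuals and clustering the covariates. The two steps minimize different functions, so one may ask which maps on covariate partitions a round of the algorithm can produce, and how they relate to the biclustering risk. We prove that every map occurs. For any $2\le m<p$ and any self-map of the partitions of $p$ covariates into $m$ groups, there is a distribution on $\RR^p$ on whose large samples a round is almost surely that map. The initial partition and the risk minimizer can be prescribed at the same time. For functional data, every map is compatible with the risk function of every distribution, up to an arbitrarily small error. In particular, AKKB need not converge, even when every step is solved exactly, and deciding whether it does is PSPACE-hard. Cycles already appear for Gaussian blocks that differ only in variance.
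\end{abstract}

\section{Introduction}

Many biclustering methods regroup the individuals and the covariates in turn. They fall into two families. In the first, which includes Bregman co-clustering \cite{banerjee}, both steps lower a common loss, and the iteration must settle. In the second, a one-way clustering method is applied alternately to the data matrix and to its transpose. Examples are the alternating $k$-means method of Fraiman and Li \cite{fraiman} and its kernel version in Hilbert spaces, AKKB, due to Matabuena, Vidal, Madrid Padilla and Sejdinovic \cite{akkb}.

Two kinds of guarantees have been put forward for these methods. On the statistical side, both papers adapt \cite{biau} to obtain consistency of near-minimizers of an empirical risk. On the computational side, \cite{fraiman} iterates until convergence and describes the result as a local minimum of that risk, and \cite[Theorem 1]{akkb} asserts convergence in finitely many steps. The argument for this assertion relies on a monotone cost. Such a cost exists within one row step or one column step \cite{franca}, but the two steps have different costs. The alternation is therefore best-response dynamics in a game between rows and columns.

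The known worst-case results for one-way clustering concern running time. Lloyd's method can take exponentially many steps \cite{vattani} and its output is PSPACE-hard to predict \cite{rough}, while local search with Hartigan's moves is PLS-complete for two clusters \cite{manthey}. All these iterations descend their objective, have fixed points and terminate. General games need not behave so well \cite{fabrikant}. The AKKB game, however, is very special, since the two players apply one formula to one matrix.

In this paper we ask what that common origin forces. A round of AKKB sends a covariate partition to a new one. \emph{Which maps arise in this way, and how are they tied to the risk?} We show that all maps arise and that the risk does not restrict them. The conclusion is in the spirit of the Sonnenschein--Mantel--Debreu theorem on excess demand \cite{debreu}. We know of no earlier result of this kind for a biclustering algorithm.

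\subsection{Outline of contributions}

\begin{enumerate}
\item For two clusters, we realize every map by a Hilbert-valued matrix on which each step has only one local minimizer. No choice of starting points or restarts alters the dynamics (Theorem~\ref{t:local}).
\item We prove that existence of a fixed point is NP-hard and convergence is PSPACE-hard, also for real matrices (Theorem~\ref{t:hard}).
\item For any number of clusters, we realize every map by i.i.d.\ data with real covariates and a prescribed risk minimizer (Theorem~\ref{t:scalar}). For functional covariates we prescribe the whole risk function, up to any error (Theorem~\ref{t:func}). These are our main results.
\end{enumerate}

\subsection{Notation}

Let $\HH$ be a separable real Hilbert space and let $2\le m<p$. The data matrix has entries $X_i^j\in\HH$, rows $X_1,\dots,X_n$ and columns $X^1,\dots,X^p$. For a nonempty index set $I$ we write $\norm{x}_I^2=|I|^{-1}\sum_{j\in I}\norm{x^j}^2$ for the normalized norm, and $\bar h_I$ for the average of a real vector $h$ over $I$.

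The set of partitions of the covariates into $m$ nonempty blocks is $\Pi$. We number the blocks of $\cA=(I_1,\dots,I_m)$ to pair them with those of a row partition $\cB=(J_1,\dots,J_m)$. Equality in $\Pi$ ignores the numbering.

\subsection{Outline of the paper}

Section~\ref{s:models} recalls the algorithm and states the computational and statistical results. Section~\ref{s:ex} gives two explicit cycles, and Section~\ref{s:disc} discusses limitations and a remedy. The proofs are in the Appendix.

\section{Mathematical models}\label{s:models}

\subsection{Preliminary models}

The local kernel on $I$ has a feature map $\phi_I$ with
\[
\norm{\phi_I(x)-\phi_I(y)}^2=\rho\big(\norm{x-y}_I^2/\sigma^2\big).
\]
Throughout, $\rho$ is fixed and is either $\rho(u)=2-2e^{-u}$, the Gaussian kernel of \cite{akkb}, or $\rho(u)=u^\alpha$ with $0<\alpha\le1$. The case $\alpha=1/2$ gives the energy distance \cite{sejdinovic}, and $\alpha=1$ is the linear kernel of \cite{fraiman}. There is a bandwidth $\sigma_r$ for rows and a bandwidth $\sigma_c$ for columns. Each is either fixed in advance or given by the \emph{median heuristic}, that is, the median normalized distance between two full rows or two full columns.

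A \emph{move} transfers one item to another cluster and leaves no cluster empty. A \emph{local minimizer} is a partition that no move improves. These are the stopping points of kernel $k$-groups \cite{franca}.

\subsection{AKKB algorithm}

\subsubsection{Mathematical definition}

The objectives in Steps 2 and 3 of the algorithm in \cite{akkb} are sums of squared distances to cluster means in feature space. In pairwise form they are
\begin{align*}
R(\cA,\cB)&=\sum_{l=1}^m\frac1{|J_l|}\sum_{\{i,i'\}\subset J_l}\rho\big(\norm{X_i-X_{i'}}_{I_l}^2/\sigma_r^2\big),\\
C(\cA,\cB)&=\sum_{l=1}^m\frac1{|I_l|}\sum_{\{j,j'\}\subset I_l}\rho\big(\norm{X^j-X^{j'}}_{J_l}^2/\sigma_c^2\big).
\end{align*}
The \emph{initial step} minimizes $C$ over $\cA$ with every $J_l$ replaced by the set of all rows. A \emph{round} consists of a row step, which minimizes $R$ over $\cB$, and then a column step, which minimizes $C$ over $\cA$. A step is \emph{exact} if it may return any global minimizer, and \emph{local} if it may return any local minimizer.

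In \cite{akkb} the algorithm is stopped after a preset number of rounds. We say that it \emph{converges} if its sequence of covariate partitions is eventually constant. A pair $(\cA,\cB)$ is \emph{stable} if each of its members is a permitted response to the other.

Let $\cA_0\in\Pi$ and $\Phi:\Pi\to\Pi$. We say that AKKB \emph{realizes} $(\cA_0,\Phi)$ on a matrix if the initial step returns $\cA_0$ and a round begun at any $\cA\in\Pi$ returns $\Phi(\cA)$, whichever permitted minimizers are used.

\subsubsection{Computational theory}

\begin{theorem}\label{t:local}
Let $m=2$, $p\ge4$ and $\dim\HH=\infty$, and use local steps and the median heuristic. For every $\cA_0\in\Pi$ and every $\Phi:\Pi\to\Pi$, there is a matrix on which AKKB realizes $(\cA_0,\Phi)$.
\end{theorem}

If $\Phi$ has no fixed point, this matrix has no stable pair, even in the local sense. Thus \cite[Theorem 1]{akkb} is false as a statement about the alternation. If $\Phi$ is a single cycle, AKKB passes through all $2^{p-1}-1$ partitions forever.

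\begin{theorem}\label{t:hard}
Let $m=2$ and consider either of the following settings:
\begin{enumerate}
\item[(a)] the entries are rational vectors, the steps are local and the bandwidths are given by the median heuristic;
\item[(b)] the entries are rational numbers, the steps are exact and the bandwidths are fixed.
\end{enumerate}
It is NP-hard to decide whether a stable pair exists, and PSPACE-hard to decide whether AKKB converges. On the instances constructed, the covariate partitions do not depend on the choice of minimizers. In (b) they are also unchanged if each entry is perturbed by at most an inverse polynomial in $np$.
\end{theorem}

\subsubsection{Statistical theory}

For a law $\mu$ on $\HH^p$ with finite second moment, the risk of a covariate partition is
\[
\cW_\mu(\cA)=\inf_{c_1,\dots,c_m}\int\min_l\norm{\phi_{I_l}(x)-c_l}^2\,d\mu(x),
\]
with bandwidth $\sigma_r$. Its minimum over $\Pi$ is the optimal risk in \cite{akkb}. As there, the rows are i.i.d., $p$ is fixed and $n\to\infty$. We say that $\mu$ \emph{realizes} $(\cA_0,\Phi)$ if, almost surely, AKKB with exact steps realizes it on the first $n$ rows for all large $n$.

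\begin{theorem}\label{t:scalar}
Let $\HH=\RR$ and $2\le m<p$, with either rule for each bandwidth. For all $\cA_0,\cA^\star\in\Pi$, $\Phi:\Pi\to\Pi$ and $K\ge1$, there is a compactly supported law $\mu$ with a smooth density such that:
\begin{enumerate}
\item $\mu$ realizes $(\cA_0,\Phi)$. This remains true if the row step may return any local minimizer whose cost is at most $K$ times the minimum.
\item $\cA^\star$ is the unique minimizer of $\cW_\mu$. Unless the kernel is linear, $\cW_\mu(\cA)>K\,\cW_\mu(\cA^\star)$ for all $\cA\ne\cA^\star$.
\end{enumerate}
When $\sigma_r$ is given by the median heuristic, part 2 holds for all bandwidths in an interval that almost surely contains $\sigma_r$ for large $n$.
\end{theorem}

For example, take $\Phi$ constant and equal to $\cA_0\ne\cA^\star$. Then AKKB converges in one round from every start, including $\cA^\star$ itself. With the Gaussian kernel, the risk of its limit is more than $K$ times the optimum. Consistency of the empirical minimizer therefore does not transfer to the algorithm.

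For functional data, even the entire risk function says nothing about the dynamics.

\begin{theorem}\label{t:func}
Let $\dim\HH=\infty$ and $2\le m<p$. Fix $\sigma_r$ and choose $\sigma_c$ by the median heuristic. Let $\mu_0$ be any law on $\HH^p$ with finite second moment. For every $(\cA_0,\Phi)$ and every $\delta>0$, there is a finitely supported law $\mu$ that realizes $(\cA_0,\Phi)$ and satisfies
\[
\max_{\cA\in\Pi}\,|\cW_\mu(\cA)-\cW_{\mu_0}(\cA)|<\delta .
\]
\end{theorem}

The proofs share one design. Each row reads the current covariate partition through the cluster that it joins, and then makes a small change to the column distances in that cluster. The columns are otherwise equidistant, so these changes decide the column step. A linear independence lemma shows that the changes can be chosen separately for every partition. With real entries, the magnitudes of a row do the reading and its signs make the change. Equidistance then requires that these rows split evenly among the clusters for every partition, whatever its block sizes. We obtain this from the stability of the Cauchy distribution.

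\section{Examples}\label{s:ex}

\subsection{A $3\times3$ matrix}

Let $m=2$, use exact steps, and take
\[
X=\begin{pmatrix}9&3&0\\9&1&9\\0&0&9\end{pmatrix}.
\]
A partition of three items isolates one item and pairs the other two. Its cost increases with the distance within the pair, measured on the block to which the pair is attached. Each step thus selects the smallest of six squared distances:
\begin{center}
\begin{tabular}{lccl}
\toprule
Isolated before & Smallest & Second smallest & Isolated after\\
\midrule
column 1 & $0$ & $1/2$ & row 3\\
row 3 & $0$ & $73/2$ & column 3\\
column 3 & $0$ & $2$ & row 1\\
row 1 & $9$ & $32$ & column 1\\
column 2 & $1$ & $4$ & row 1\\
\bottomrule
\end{tabular}
\end{center}
Every run enters the cycle in the first four lines. This holds for all bandwidths and every strictly increasing $\rho$.

\subsection{Gaussian blocks with different variances}

The first simulation in \cite{akkb} uses centered Gaussian blocks with unequal variances. With three groups on each side, such a model can cycle. Divide the rows and the columns of an $n\times n$ matrix into three equal groups. Let the entries be independent, with law $N(0,1+\tau V_{ab})$ in block $(a,b)$, where
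\[
V=\begin{pmatrix}1&6&3\\3&1&3\\1&1&2\end{pmatrix}.
\]

\begin{proposition}\label{p:gauss}
Use $m=2$, the Gaussian kernel, the median heuristic and exact steps. For every sufficiently small fixed $\tau>0$, with probability tending to one as $n\to\infty$, the initial step returns the partition $1\,|\,23$ of the column groups, and the rounds then alternate forever between $13\,|\,2$ and $1\,|\,23$.
\end{proposition}

The entry $V_{33}$ is the largest in its row and the smallest in its column. Hence the third row group avoids the third column group, which in turn follows it. A third of the covariates changes cluster in every round.

\section{Discussion and future work}\label{s:disc}

We have shown that the alternation in AKKB places no restriction on the map that it induces on covariate partitions. Any guarantee for it must therefore use assumptions on the data. Our general constructions are worst cases. Theorem~\ref{t:scalar} uses a rare subpopulation and may need very large $n$, and Theorem~\ref{t:func} uses covariates with very different means. Proposition~\ref{p:gauss} shows that cycling needs neither feature.

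Convergence can be restored by making the column step descend $R$. For the Gaussian or linear kernel, put
\[
h^l_j=\frac1{\sigma_r^2|J_l|}\sum_{\{i,i'\}\subset J_l}\rho'\big(\norm{X_i-X_{i'}}_{I_l}^2/\sigma_r^2\big)\,\norm{X_i^j-X_{i'}^j}^2 .
\]
Concavity of $\rho$ gives $R(\cA',\cB)\le R(\cA,\cB)+\sum_l(\bar h^l_{I'_l}-\bar h^l_{I_l})$. For each of the at most $p^{m-1}$ lists of block sizes, minimizing this bound is a transportation problem. This is a standard majorization step \cite{hunter}. If only strict improvements are accepted, the modified algorithm terminates and never leaves an empirical risk minimizer.

Two questions remain. We do not know whether Theorem~\ref{t:local} holds for real entries and unrestricted local steps. Also, our results cover the objectives of \cite{fraiman}, but not their Lloyd inner iterations, which can stop at partitions that are not local minimizers \cite{telgarsky}.

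\appendix
\section{Mathematical Proofs}

\subsection{Preliminary lemmas}

For a partition of some items into nonempty clusters $S_l$ of sizes $n_l$, and symmetric arrays $d_l$, put
\[
Q(d)=\sum_l\frac1{n_l}\sum_{\{i,i'\}\subset S_l}d_l(i,i').
\]
Both $R$ and $C$ have this form. For constant $d$, the value $Q(d)$ does not depend on the partition. If $|d|\le e$, then $|Q(d)|\le e\sum_ln_l/2$, and a move changes $Q(d)$ by at most $3e$.

If $d_l(i,i')=u_{il}+u_{i'l}$, we write $Q(d)=Q[u]=\sum_l(1-1/n_l)\sum_{i\in S_l}u_{il}$. Moving $i$ from $S_l$ to $S_{l'}$ changes $Q[u]$ by
\begin{equation}\label{e:move}
\Delta=\frac{n_{l'}u_{il'}+\bar u_{l'}}{n_{l'}+1}-u_{il}+\frac{u_{il}-\bar u_l}{n_l-1},
\end{equation}
where $\bar u_l$ is the average of $u_{\cdot l}$ over $S_l$ before the move.

We linearize the kernel around a common distance, as is usual for kernel random matrices \cite{elkaroui}. For each of our kernels, Taylor's formula gives
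\begin{equation}\label{e:lin}
|\rho(u+uz)-\rho(u)-u\rho'(u)z|\le15\,u\rho'(u)\,z^2\qquad(0<u\le4,\ |z|\le\tfrac12).
\end{equation}

Let $T=(T_1,\dots,T_m)\in\Pi$, and let $a$ be a probability vector with positive entries. For $j\ne j'$ define
\[
w_l^{T,a}(j,j')=\begin{cases}1&j,j'\in T_l,\\-a_r/(1-a_r)&j,j'\in T_r,\ r\ne l,\\0&\text{otherwise.}\end{cases}
\]
Then $\sum_la_lw_l^{T,a}=0$. We omit $a$ when it is uniform. Let $s^T(j,j')$ be $1$ if $j$ and $j'$ share a block of $T$, and $0$ otherwise.

\begin{lemma}\label{l:col}
Let $w_l=w_l^{T,a}$ for all $l$, or $w_l=s^T$ for all $l$, and put $W=\max|w|\ge1$. Suppose that the squared column distances used for cluster $l$ are
\[
D\big(1-\lambda w_l(j,j')+\lambda e_l(j,j')\big),
\]
where $0<D\le4\sigma_c^2$, $\lambda>0$ and $\max(|e|,\lambda W^2)\le10^{-3}p^{-3}$. Then every minimizer of $C$ equals $T$ in $\Pi$. If $m=2$, $p\ge4$ and $a$ is uniform, so does every local minimizer. For $m=2$ and $w_l=w_l^{T,a}$, these conclusions include the numbering.
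\end{lemma}

\begin{proof}
By \eqref{e:lin}, $C$ is an increasing affine function of $Q(1-w)+Q(e')$, where $|e'|\le|e|+60\lambda W^2\le0.061p^{-3}$. The term $Q(1-w)$ vanishes at $T$ and is at least $1/p$ when it is nonzero. Hence it vanishes at every minimizer. A partition at which it vanishes refines $T$ and has $m$ blocks, so it equals $T$. For $w^{T,a}$ we also get $I_l=T_l$ whenever $|I_l|\ge2$, which fixes the numbering if $m=2$.

For local minimizers, it suffices to find a move that lowers $Q(1-w)$ by at least $p^{-3}$ whenever $Q(1-w)>0$. For $w^T$ we have $Q(1-w)=Q[u]$ with $u_{jl}=\one\{j\notin T_l\}$. Some $j\in I_l\setminus T_l$ has $n_l\ge2$. For this $j$, \eqref{e:move} gives
\[
\Delta\le\frac1{n_{l'}+1}-1+\frac1{n_l}\le-\frac16,
\]
because both denominators are at least $2$ and their sum is at least $5$.

For $s^T$, the term $Q(1-w)$ is the ordinary $2$-means cost of the numbers $\one\{j\in T_1\}$. If it is positive, one value occurs in both clusters, and by symmetry we may take it to be $0$. Let the cluster means be $c_l\ge c_{l'}$. Then $c_l\ge1/p$ and $n_l\ge2$. Moving a zero from $l$ to $l'$ changes the cost by $\frac{n_{l'}}{n_{l'}+1}c_{l'}^2-\frac{n_l}{n_l-1}c_l^2\le-p^{-3}$.
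\end{proof}

The next lemma separates the partitions from one another. Its proof combines differencing, as used for ridge functions \cite{pinkus}, with the differentiation rule for cone splines \cite{deboor}.

\begin{lemma}\label{l:ind}
For each $\cA'\in\Pi$, let $F_{\cA'}(h)$ be a bounded measurable function of the averages $(\bar h_I)_{I\in\cA'}$ of $h\in\RR^p$, and suppose that $\sum_{\cA'}F_{\cA'}=0$ almost everywhere. Suppose also that, for one $\cA=(I_1,\dots,I_m)$ and some $\gamma_l>0$, we have $F_\cA(h)=c_l$ whenever $\gamma_l\bar h_{I_l}<\gamma_k\bar h_{I_k}$ for all $k\neq l$. Then $c_1=\dots=c_m$.
\end{lemma}

\begin{proof}
Let $E=\RR^m/\RR\one$, and let $v_1,\dots,v_m$ be the classes of the standard basis vectors. Let $L:\RR^p\to E$ be the surjection $h\mapsto(\gamma_l\bar h_{I_l})_l$. The set $E_l$ on which coordinate $l$ is smallest is the cone generated by $\{v_k:k\ne l\}$. Thus $F_\cA=F\circ L$ almost everywhere, with $F=\sum_lc_l\one_{E_l}$.

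A partition $\cA'\ne\cA$ does not refine $\cA$. So some $j,j'$ share a block of $\cA'$ but not of $\cA$. Translation by $\one_{\{j\}}-\one_{\{j'\}}$ preserves $F_{\cA'}$, and the image $t_{\cA'}$ of this vector under $L$ is nonzero. Applying all the corresponding difference operators to the sum removes every term except $F_\cA$. With $\nabla_tF=F(\cdot+t)-F$, we obtain
\[
\Big(\prod_{\cA'\ne\cA}\nabla_{t_{\cA'}}\Big)F=0\quad\text{almost everywhere on }E.
\]

Since $\sum_kv_k=0$, any $m-1$ of the $v_k$ form a basis of the same lattice. Normalize Lebesgue measure so that this lattice has covolume one. As distributions, $\prod_{k\ne l}\partial_{v_k}\one_{E_l}=\delta_0$. Therefore $\prod_{k=1}^m\partial_{v_k}F=\partial_v\delta_0$, where $v=\sum_lc_lv_l$. The difference operators annihilate this distribution too. Taking Fourier transforms,
\[
\langle v,\xi\rangle\prod_{\cA'\ne\cA}\big(e^{i\langle t_{\cA'},\xi\rangle}-1\big)=0\quad\text{for all }\xi\in E^*.
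\]
The product is nonzero almost everywhere. Hence $v=0$, which means that the $c_l$ are equal.
\end{proof}

A \emph{network} is a finite family of \emph{gates} $g$. Each has a weight $\pi_g>0$, a vector $A^g\in[-1,1]^p$ and a symmetric array $B^g(j,j')$. Under $\cA$, gate $g$ \emph{chooses} the block on which $A^g$ has the least average. Let $G_l$ be the set of gates that choose $I_l$. The network \emph{computes $\Phi$ with bound $N$}, an integer $N\ge p$, if the following hold:
\begin{itemize}
\item $|B^g|\le N$, and every choice is made by a margin of at least $1/N$;
\item for each $\cA$ there is a numbering $T$ of $\Phi(\cA)$ such that
\begin{equation}\label{e:net}
\sum_{g\in G_l}\pi_g=\frac1m,\qquad\sum_{g\in G_l}\pi_gB^g=\frac1m\,w_l^T\qquad(l=1,\dots,m).
\end{equation}
\end{itemize}
For $m=2$, the network is \emph{symmetric} if the weights are equal, the gates come in pairs $\pm(A,B)$, and each $A^g$ has sum zero.

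\begin{lemma}\label{l:net}
Every $\Phi:\Pi\to\Pi$ is computed by a network, which can be taken symmetric if $m=2$.
\end{lemma}

\begin{proof}
Consider the hyperplanes $\bar h_I=\bar h_{I'}$ for disjoint nonempty $I,I'$. Take one gate for each open chamber of this arrangement. Let $A^g$ be a point of the chamber in $[-1,1]^p$, and let $\pi_g$ be the probability that a vector of independent standard Cauchy variables falls in it. The averages of such a vector over disjoint blocks are again independent standard Cauchy variables, whatever the block sizes. This gives the first identity in \eqref{e:net}.

Associate with $g$ the array $\one\{g\in G_l\}$, indexed by $(\cA,l)$. By Lemma~\ref{l:ind} with $\gamma_l=1$, an array $c(\cA,l)$ orthogonal to all of these is constant in $l$ for every $\cA$. Their span therefore contains every array whose sum over $l$ vanishes for each $\cA$. For a fixed pair $j,j'$, the array $w_l^T(j,j')/m$ is of this kind. So the second identity can be solved for $B^g(j,j')$. Finally take $N$ large.

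If $m=2$ and there are $L$ gates, center and halve each $A^g$, and replace gate $g$ by the two gates $\pm(A^g,L\pi_gB^g)$, each of weight $1/(2L)$. Since $w_2^T=-w_1^T$, \eqref{e:net} still holds, after enlarging $N$.
\end{proof}

\subsection{Computational theory}

Fix $\cA_0$ and a network that computes $\Phi$ with bound $N$. In this subsection the constants in $O(\cdot)$ are absolute. For a sufficiently large absolute integer $C_0$, put
\[
\kappa=\frac1{C_0N^7},\qquad b^g=\kappa^2B^g+\kappa^3s^{\cA_0}.
\]
We will construct matrices such that, for every $\cA$ and every permitted response $\cB$,
\begin{equation}\label{e:goal}
\norm{X^j-X^{j'}}^2_{J_l}=D\big(1-\kappa^2w_l^T(j,j')-\kappa^3s^{\cA_0}(j,j')+O(N^3\kappa^4)\big),\qquad |J_l|=\frac nm\big(1+O(\kappa^4)\big).
\end{equation}
Averaging over $l$, the squared distances between full columns are then $D(1-\kappa^3s^{\cA_0}+O(N^3\kappa^4))$. Provided that $D\le4\sigma_c^2$, Lemma~\ref{l:col} applies to the initial step with $\lambda=\kappa^3$ and to each column step with $\lambda=\kappa^2$. So AKKB realizes $(\cA_0,\Phi)$. The proviso holds automatically under the median heuristic.

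\begin{proof}[Proof of Theorem~\ref{t:local}]
Use a symmetric network and create $10N^2$ rows for each gate. Write $A^i,b^i$ for the data of the gate of row $i$. With orthonormal vectors $e_1,\dots,e_n,f_1,\dots,f_p$, set
\[
X_i^j=(1+\kappa^2A^i_j)\,e_i+f_j+\frac12\sum_{j'\ne j}b^i(j,j')f_{j'} .
\]
The last term has squared norm at most $N^3\kappa^4$. For $i\ne i'$ and $j\ne j'$ it follows that
\begin{align}
\norm{X_i^j-X_{i'}^j}^2&=2\big(1+\kappa^2(A_j^i+A_j^{i'})+O(N^3\kappa^4)\big),\notag\\
\norm{X_i^j-X_i^{j'}}^2&=2\big(1-b^i(j,j')+O(N^3\kappa^4)\big).\label{e:hcol}
\end{align}
In particular $\sigma_r^2\ge1$. Fix $\cA$ and put $u_{il}=\bar A^i_{I_l}$. By \eqref{e:lin}, $R$ is an increasing affine function of $Q[u]+Q(e)$ with $|e|=O(N^3\kappa^2)$. At a local minimizer, every move therefore has $\Delta>-N^{-2}/2$ in \eqref{e:move}.

Suppose that $n_{l'}<10N^2$, so that the other cluster has $n_l>10N^2$. Take a gate that minimizes $u_{\cdot l'}$. One of its rows $i$ lies in cluster $l$. As the gates come in opposite pairs, $u_{il'}<0$ and $\bar u_{l'}\le-u_{il'}$. So the first term of \eqref{e:move} is nonpositive. As $A^i$ has sum zero,
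\[
u_{il}=\frac{|I_{l'}|}p\,(u_{il}-u_{il'})\ge N^{-2}.
\]
Thus $\Delta\le-N^{-2}+2/(10N^2)$, a contradiction.

Both clusters therefore have at least $10N^2$ rows. A row outside the cluster chosen by its gate would now have a move with $\Delta\le-1/N+4/(10N^2-1)<-N^{-2}$. Hence $J_l$ consists exactly of the rows of the gates in $G_l$. Averaging \eqref{e:hcol} over $J_l$ and using \eqref{e:net} gives \eqref{e:goal} with $D=2$.
\end{proof}

We turn to real entries. For each gate we need a random sign vector $\chi$ with $\EE\chi_j\chi_{j'}=b^g(j,j')$ for $j\neq j'$. Take the first $p$ entries of a uniformly chosen row of a Sylvester--Hadamard matrix of order $H\in[p,2p)$. Independently select at most one pair $j<j'$, each with probability $|b^g(j,j')|$, and overwrite $\chi_{j'}$ by $\operatorname{sign}(b^g(j,j'))\chi_j$. These probabilities sum to less than one, and orthogonality of the Hadamard columns gives the required correlations.

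Let $\eta=\kappa^5$, fix $\cA^\star=(I_1^\star,\dots,I_m^\star)$, and take $\theta,\Lambda,\varepsilon>0$ and $M\ge0$ with
\[
m\theta\le\eta^2\Lambda,\qquad M\le\frac{\kappa^4\Lambda^2}{m^4\theta^2}.
\]
Put $\varepsilon'=(1+mM)\varepsilon$. We use finitely many types of rows:
\begin{itemize}
\item \emph{controls} $x_j=\Lambda\chi_j(1+\eta A_j^g)$, where $g$ has law $\pi$ and $\chi$ is as above, of total mass $\varepsilon$;
\item \emph{markers} $r\theta\one_{I_r^\star}$, for $r=1,\dots,m$, each of mass $M\varepsilon$;
\item \emph{anchors} $r\theta\one$, for $r=1,\dots,m$, each of mass $(1-\varepsilon')/m$.
\end{itemize}
The anchors hold the cluster means in place and contribute nothing to column distances. The markers will determine the risk minimizer.

Let $\Sigma\subset(0,\infty)$ be a compact set of row bandwidths. Put $\psi(t)=\rho(t^2/\sigma_r^2)^{1/2}$ and
\[
\Omega=\max_{\sigma_r\in\Sigma}\psi(2\Lambda),\qquad
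\omega=\min_{\sigma_r\in\Sigma,\ 0\le t\le2\Lambda}\big(\psi(t+\theta)-\psi(t)\big)>0,\qquad
\zeta=\sqrt{\varepsilon'}\,\Omega .
\]

\begin{lemma}\label{l:real}
Let $K\ge1$. Suppose that $m\varepsilon'\le\kappa^4$, that $20m\sqrt K\zeta\le\omega$, and, if $\sigma_c$ is fixed, that $\varepsilon\Lambda^2\le\sigma_c^2$. Take a matrix of these rows in which the frequency of each type is within a factor $1\pm\kappa^4$ of its mass. Perturb each entry by at most $\xi$, where $\xi\le\kappa^4\Lambda\sqrt\varepsilon$ and $\psi(\xi)\le\zeta$. If $\sigma_r\in\Sigma$, then AKKB with exact steps realizes $(\cA_0,\Phi)$. This remains true if the row step may return any local minimizer within a factor $K$ of the minimum.
\end{lemma}

\begin{proof}
Before perturbation, the distance on a block $I$ from a control of gate $g$ to any anchor lies in
\begin{equation}\label{e:control}
\Lambda\big[1+\eta\bar A_I^g-2\eta^2,\ 1+\eta\bar A_I^g+2\eta^2\big].
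\end{equation}
Indeed, $0\le\norm{\one+\eta A^g}_I-(1+\eta\bar A^g_I)\le\eta^2$, and anchors have norm at most $\eta^2\Lambda$.

Fix $\cA$. Put the copies of anchor $l$ in cluster $l$ and the other rows anywhere. Using the feature images of the anchors as centers gives
\[
\min_\cB R\le n\zeta^2+2\varepsilon'n(\Omega+\zeta)^2\le9n\zeta^2 .
\]
So the partition returned costs at most $9Kn\zeta^2$. Each anchor has at least $n/(2m^2)$ copies in some cluster. The mean of that cluster is within $\zeta'=(1+m\sqrt{18K})\zeta$ of the image of the anchor, and $\zeta'+\zeta\le\omega/3$. Images of distinct anchors are at least $\omega$ apart on every block. Hence anchors and clusters are matched bijectively.

At a local minimizer, every row belongs to a cluster with a nearest mean. This is clear for a singleton. Otherwise, if the row is at distances $d_l,d_{l'}$ from its own mean and another one, moving it changes $R$ by $\frac{n_{l'}}{n_{l'}+1}d_{l'}^2-\frac{n_l}{n_l-1}d_l^2$, which is negative when $d_{l'}<d_l$ (compare \cite{telgarsky}).

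For a row of unperturbed type $x$, the distance to the mean of cluster $l$ is within $\omega/3$ of $\psi(\norm{x-r\theta\one}_{I_l})$, where $r\theta\one$ is the anchor matched to $l$. So every copy of an anchor lies in its matched cluster. By \eqref{e:control}, a control is closer to the anchor on its chosen block than on any other, by at least $\Lambda(\eta/N-4\eta^2)\ge\theta$. It therefore lies in the cluster chosen by its gate.

Consequently $|J_l|=(n/m)(1+O(\kappa^4))$. For a control we have $(x_j-x_{j'})^2=2\Lambda^2(1-\chi_j\chi_{j'}+O(\eta))$. By \eqref{e:net}, the controls contribute
\[
\frac nm\,2\varepsilon\Lambda^2\big(1-\kappa^2w_l^T(j,j')-\kappa^3s^{\cA_0}(j,j')+O(\kappa^4)\big)
\]
to the unperturbed sum $\sum_{i\in J_l}(X_i^j-X_i^{j'})^2$. The anchors contribute zero. The markers contribute at most $2nmM\varepsilon(m\theta)^2\le2n\varepsilon\Lambda^2\kappa^4/m$. The perturbation changes each normalized distance by at most $2\xi$. This proves \eqref{e:goal} with $D=2\varepsilon\Lambda^2$.
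\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hard}]
\emph{From threshold rules to networks.} Index the covariates by $0,\dots,q$, with $q\ge3$, and number partitions so that $0\in I_1$. Identify $\cA$ with $z=\one_{I_2}\in\{0,1\}^q\setminus\{0\}$. Given $c^2,\dots,c^q\in\mathbb Z^q$, define
\[
\Phi(z)_1=1,\qquad\Phi(z)_k=\one\{\langle c^k,z\rangle>0\}\quad(k\ge2).
\]
Put $a^1=\one$ and $a^k=2qc^k-\one$ for $k\ge2$. The integer $\langle a^k,z\rangle$ is never zero, and its sign $\tau_k$ is positive exactly when $\Phi(z)_k=1$. For the zero-sum vector $A^k=(-\sum_ja^k_j,\,a^k)$,
\[
\bar A^k_{I_2}-\bar A^k_{I_1}=\langle a^k,z\rangle\big(|I_1|^{-1}+|I_2|^{-1}\big).
\]
So $\tau_kA^k$ chooses $I_1$. Rescale $A^k$ to have maximum norm one.

Let $T=\Phi(\cA)$ and $t=\one_{T_1}-\one_{T_2}$, so that $w_1^T(j,j')=-w_2^T(j,j')=(t_j+t_{j'})/2$. We have $t=\sum_k\tau_kd^k$, where $d^1=\one_{\{0\}}-\one_{\{1\}}$ and $d^k=-\one_{\{k\}}$ for $k\ge2$. Put $B^k(j,j')=\frac q2(d_j^k+d^k_{j'})$. The $2q$ gates $\pm(A^k,B^k)$, with equal weights, satisfy \eqref{e:net}. They form a symmetric network whose bound is polynomial in $q$ and $\max|c^k_j|$.

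\emph{From networks to matrices.} In (a), the matrix in the proof of Theorem~\ref{t:local} is rational and of polynomial size. In (b), apply Lemma~\ref{l:real} with $\Lambda=K=1$, $M=0$, $\theta=\eta^2/2$ and $\Sigma=\{\sigma_r\}$. On $(0,3]$ the derivative $\psi'$ is bounded below by a positive constant, and $\psi(t)$ is at most a constant times a positive power of $t$. So $\varepsilon$ and $\xi$ can be taken to be reciprocals of polynomially bounded integers. All masses are then integer multiples of $1/n$ for $n=4qH/(\varepsilon\kappa^3)$, and we use exactly these frequencies.

In both settings AKKB realizes $(\cA_0,\Phi)$. A stable pair gives a fixed point of $\Phi$. Conversely, at a fixed point $T_l=I_l$, so the last assertion of Lemma~\ref{l:col} gives a stable pair.

\emph{From circuits to threshold rules.} This step is standard for threshold networks; compare \cite{orponen}. Write a Boolean circuit $F:\{0,1\}^r\to\{0,1\}^r$ in $d$ layers of AND, OR, NOT and copy gates, and identify its output layer with its input layer. Take $z_2,\dots,z_q$ to be the nodes, with $z_1=1$ supplying the constant terms. The fixed points of $\Phi$ correspond to those of $F$. Let $\cA_0$ encode an input $x$ and the intermediate values of the circuit on $x$. After $k$ rounds the input layer holds $F^{\lceil k/d\rceil}(x)$. Thus AKKB converges exactly when the orbit of $x$ is eventually constant.

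For a formula $\varphi$, the map $F(x,y)=(x,\,y\oplus\neg\varphi(x))$ has a fixed point exactly when $\varphi$ is satisfiable. This proves NP-hardness. For PSPACE-hardness, let $F$ be the step function of a halting polynomial-space machine, modified to fix accepting configurations and to flip a spare bit in rejecting ones.
\end{proof}

\subsection{Statistical theory}

Minkowski's inequality and concavity of $\rho$ give, as in \cite{biau,fraiman},
\begin{equation}\label{e:cont}
\big|\cW_\mu(\cA)^{1/2}-\cW_\nu(\cA)^{1/2}\big|\le\psi\big(W_2(\mu,\nu)\big),
\end{equation}
where $W_2$ is the quadratic Wasserstein distance on $\HH^p$.

\begin{proof}[Proof of Theorem~\ref{t:scalar}]
Take a network from Lemma~\ref{l:net}, and let $\nu$ be the law of controls, markers and anchors with $\theta=1$ and $M=\kappa^4\Lambda^2/m^4$. Let $\Sigma=\{\sigma_r\}$ if the row bandwidth is fixed, and $\Sigma=[1/p,m+1]$ otherwise. We choose $\Lambda$ large and then $\varepsilon$ small, so that the hypotheses of Lemma~\ref{l:real} hold.

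Under $\cA^\star$, use the image of anchor $r$ as the center for $I_r^\star$. Anchors and markers then cost nothing, and \eqref{e:control} gives
\begin{equation}\label{e:up}
\cW_\nu(\cA^\star)/\varepsilon\le\psi\big(\Lambda(1+2\eta)\big)^2 .
\end{equation}

Let $\cA\ne\cA^\star$. Using anchors as centers shows that $\cW_\nu(\cA)\le\zeta^2$. For optimal centers, each anchor is therefore within $\sqrt{2m}\,\zeta$ of a center. These centers are distinct because $2\sqrt{2m}\,\zeta<\omega$. Moreover, some $I_r^\star$ contains no block of $\cA$, since otherwise $\cA$ would refine $\cA^\star$. Marker $r$ then has a zero in every block of $\cA$, so it is at distance at least $p^{-1/2}$ from every anchor on every block. As $\varepsilon\to0$ we have $\zeta\to0$, and uniformly on $\Sigma$,
\begin{equation}\label{e:low}
\cW_\nu(\cA)/\varepsilon\ge\psi\big(\Lambda(1-2\eta)\big)^2+M\psi(p^{-1/2})^2-o(1).
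\end{equation}
For the linear kernel, the right side of \eqref{e:low} eventually exceeds that of \eqref{e:up}, because $\kappa^4/(m^4p)>8\eta$. For the other kernels, $\psi(2\Lambda)^2=o(\Lambda^2)=o(M)$ as $\Lambda\to\infty$, so the ratio can be made larger than $K$.

Obtain $\mu$ from $\nu$ by adding independent noise with a smooth density supported in $[-\xi,\xi]^p$. For small $\xi$, part 2 follows from \eqref{e:cont}. The strong law gives the frequency condition of Lemma~\ref{l:real} for all large $n$.

It remains to check that the row median lies in $\Sigma$. Two independent draws from $\nu$ are at distance less than $p^{-1/2}$ only if they are the same anchor or neither is an anchor. This has probability at most $(1-\varepsilon')^2/m+\varepsilon'^2<1/2$. They are at distance at most $m$ with probability at least $(1-\varepsilon')^2>1/2$. The noise changes distances by at most $2\xi$. So, almost surely, the median eventually lies in $[1/p,m+1]$. Lemma~\ref{l:real} now gives part 1.
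\end{proof}

For a finitely supported law $\nu=\sum_g\pi_g\delta_{y_g}$, an \emph{assignment} is a list $(G_1,\dots,G_m)$ of disjoint, possibly empty, sets that cover the atoms. Its cost under $\cA$ is
\[
\sum_{l:\,G_l\ne\emptyset}\frac1{\pi(G_l)}\sum_{\{g,g'\}\subset G_l}\pi_g\pi_{g'}\,\psi\big(\norm{y_g-y_{g'}}_{I_l}\big)^2,
\]
and the least cost is $\cW_\nu(\cA)$. Call $\nu$ \emph{regular} if, for every $\cA$, the optimal assignment is unique and has no empty cluster. Regularity and the optimal assignments are preserved by translations and by small changes of the atoms and weights.

\begin{lemma}\label{l:reg}
Regular laws are $W_2$-dense among the laws with finite second moment.
\end{lemma}

\begin{proof}
Call a set of atoms generic if, for any two of them, the distances $\norm{y-y'}_I$ are positive and different for different nonempty $I$. Laws with finitely many, but more than $m$, generic atoms are dense. Fix one. An assignment with an empty cluster is not optimal, since moving to that cluster an atom that differs from its own cluster mean lowers the cost. So the least cost $\cW^-(\cA)$ of such assignments exceeds $\cW(\cA)$. The quantity $\cW^-$ also satisfies \eqref{e:cont}, as it is the least risk obtained by omitting one block.

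Split each atom into $k$ very close atoms of equal weight, keeping the whole set generic. The gap between $\cW^-$ and $\cW$ stays bounded below. An assignment with a one-atom cluster costs at least $\cW^--O(1/k)$, because that atom can be moved to another nonempty cluster at cost $O(1/k)$. For large $k$, every optimal assignment therefore has at least two atoms in each cluster. This persists under small changes of the weights.

Distinct assignments of this kind have distinct costs as rational functions of the weights. Indeed, let all weights except $\pi_g,\pi_{g'}$ tend to zero. The limit is zero if $g$ and $g'$ are separated. If both lie in $G_l$, it is $\frac{\pi_g\pi_{g'}}{\pi_g+\pi_{g'}}\psi(\norm{y_g-y_{g'}}_{I_l})^2$, which identifies $l$. These functions are homogeneous of degree one, so their values are pairwise different on a dense subset of the simplex. A small change of the weights thus gives a regular law.
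\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:func}]
By Lemma~\ref{l:reg} and \eqref{e:cont}, we may start from a regular law $\nu$ whose risk function is within $\delta/2$ of that of $\mu_0$. For each $\cA$, let $G_{\cA,l}$ be its optimal clusters, with means $c_{\cA,l}$ and variances $v_{\cA,l}$ in feature space. A variance is half a mean squared distance, so $v_{\cA,l}<\rho(\infty)/2$.

\emph{Step 1: atoms that distinguish the partitions.} Call a point of $\HH^p$ outside the support a \emph{probe} if it has a unique nearest center for every $\cA$. Its \emph{pattern} is the array, indexed by $(\cA,l)$, that indicates these centers. We claim that the patterns span every array whose sum over $l$ vanishes for each $\cA$.

Let $e\in\HH$ be a unit vector orthogonal to all entries of the atoms. Fix $\cA$. Since its blocks are disjoint, there is $y\in\HH^p$ that agrees on each $I_l$ with the atom of $G_{\cA,l}$ closest to $c_{\cA,l}$. For $h\in[0,\infty)^p$ put $x(h)^j=y^j+\sqrt{h_j}\,e$. For any $\cA'=(I'_l)$ and $Y\sim\nu$,
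\[
\norm{\phi_{I'_l}(x(h))-c_{\cA',l}}^2=\EE\Big[\rho\Big(\frac{\norm{y-Y}^2_{I'_l}+\bar h_{I'_l}}{\sigma_r^2}\Big)\,\Big|\,Y\in G_{\cA',l}\Big]-v_{\cA',l}.
\]
This is a continuous function of $\bar h_{I'_l}$ with positive derivative on $(0,\infty)$. For $\cA'=\cA$ it starts at a value at most $v_{\cA,l}$ and tends to $\rho(\infty)-v_{\cA,l}$. The $m$ open intervals between these bounds have a common point. Hence there is $h^0\in(0,\infty)^p$ for which $x(h^0)$ is equidistant from all $m$ centers of $\cA$.

For almost every $h\in\RR^p$ and all small $t>0$, the point $x(h^0+th)$ is a probe. Indeed, among the centers of $\cA'$ nearest to $x(h^0)$, it selects the one that minimizes $\gamma_{\cA',l}\bar h_{I'_l}$, where $\gamma_{\cA',l}>0$ is the derivative above. Under $\cA$ all $m$ centers compete. By Lemma~\ref{l:ind}, an array orthogonal to all patterns is constant in $l$ at $\cA$. As $\cA$ was arbitrary, the claim follows.

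Add to $\nu$ finitely many probes whose patterns span these arrays, with small positive weights, and renormalize. If the weights are small enough, an optimal assignment restricts to the old one, and its means are close to the old means. An optimal assignment sends each atom to a nearest mean, so the probes follow their patterns. The new law, again written $\nu=\sum_g\pi_g\delta_{y_g}$, is regular, and its risk has changed by less than $\delta/4$.

\emph{Step 2: prescribing the column distances.} For each $\cA$, let $T$ be a numbering of $\Phi(\cA)$ and put $a_l=\pi(G_{\cA,l})$. Since $\sum_la_lw_l^{T,a}=0$, Step 1 gives symmetric arrays $B^g$ such that
\[
\sum_{g\in G_{\cA,l}}\pi_gB^g=a_l\,w_l^{T,a}\qquad\text{for all }\cA\text{ and }l.
\]
In particular $\sum_g\pi_gB^g=0$. Now let $\kappa>0$ be a small parameter and put $b^g=\kappa^2B^g+\kappa^3s^{\cA_0}$. Take orthonormal $f_1,\dots,f_p$ orthogonal to all entries of the atoms. Define $\mu=\sum_g\pi_g\delta_{x_g}$ by
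\[
x_g^j=y_g^j+\kappa^{-7/4}\Big(f_j+\frac12\sum_{j'\ne j}b^g(j,j')f_{j'}\Big).
\]
Apart from a common translation, the atoms have moved by $O(\kappa^{1/4})$ as $\kappa\to0$. So, for small $\kappa$, the law $\mu$ is regular with the same optimal assignments, and its risk is within $\delta/4$ of that of $\nu$. On the other hand,
\begin{equation}\label{e:fcol}
\norm{x_g^j-x_g^{j'}}^2=D\big(1-b^g(j,j')+O(\kappa^{7/2})\big),\qquad D=2\kappa^{-7/2}.
\end{equation}

\emph{Step 3: sampling.} Almost surely, for large $n$, the empirical law is regular with the same optimal assignments, and its weights are within a factor $1\pm\kappa^4$ of the $\pi_g$. An exact row step must return the optimal assignment. To see this, note that it places every row at a nearest mean. Sending all copies of each atom to any one cluster that contains a copy therefore gives an optimal assignment. By uniqueness, no atom was split.

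Averaging \eqref{e:fcol}, the squared column distances are $D(1-\kappa^2w_l^{T,a}+O(\kappa^3))$ on $J_l$ and $D(1-\kappa^3s^{\cA_0}+O(\kappa^{7/2}))$ on all rows. The median satisfies $\sigma_c^2\ge D/2$. For small $\kappa$, Lemma~\ref{l:col} applies with $\lambda=\kappa^2$ and with $\lambda=\kappa^3$, and shows that $\mu$ realizes $(\cA_0,\Phi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gauss}]
Extend $V$ to an $n\times n$ block matrix with rows $V_i$. By Bernstein's inequality and a union bound, with probability tending to one,
\[
\norm{X_i-X_{i'}}_I^2=2+\tau\big((\bar V_i)_I+(\bar V_{i'})_I\big)+o(1)
\]
uniformly over $i\ne i'$ and unions $I$ of column groups, and likewise for columns. We work on this event. For small $\tau$, both squared bandwidths lie in $[1,3]$.

The column averages $v_j$ of $V$ are $5/3$, $8/3$ and $8/3$ in the three groups. Put $t_j=\exp(-(1+\tau v_j)/\sigma_c^2)$. In the initial step the squared feature distances are
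\[
2-2t_jt_{j'}+o(1)=(t_j-t_{j'})^2+(1-t_j^2)+(1-t_{j'}^2)+o(1).
\]
The objective is thus a constant, plus the $2$-means cost of the $t_j$, plus $o(n)$. The $t_j$ take two values whose difference $\gamma$ is bounded away from zero. So a minimizer differs from $1\,|\,23$ in $o(n)$ columns. Moving a misplaced column would then lower the objective by $\gamma^2-o(1)$, since the additive terms change by $O(1/n)$ by \eqref{e:move}. Hence no column is misplaced.

Consider a later step that responds to a partition into unions of groups. By \eqref{e:lin}, its objective is an increasing affine function of $Q[u]+Q(e)$, where $|e|=O(\tau)$ and $u_{il}$ is the average of $V$ between item $i$ and block $l$. The pairs $(u_{i1},u_{i2})$ are as follows.
\begin{center}
\begin{tabular}{lcccl}
\toprule
Given & Group 1 & Group 2 & Group 3 & Preferred\\
\midrule
columns $1\,|\,23$ & $(1,4.5)$ & $(3,2)$ & $(1,1.5)$ & rows $13\,|\,2$\\
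rows $13\,|\,2$ & $(1,3)$ & $(3.5,1)$ & $(2.5,3)$ & columns $13\,|\,2$\\
columns $13\,|\,2$ & $(2,6)$ & $(3,1)$ & $(1.5,1)$ & rows $1\,|\,23$\\
rows $1\,|\,23$ & $(1,2)$ & $(6,1)$ & $(3,2.5)$ & columns $1\,|\,23$\\
\bottomrule
\end{tabular}
\end{center}
Every preference has margin at least $1/2$, and $Q[u]=\sum_l\sum_{i\in S_l}u_{il}+O(1)$. A minimizer therefore places only $O(\tau n+1)$ items against their preference, and both its clusters have at least $n/4$ items. By \eqref{e:move}, moving such an item would change $Q[u]+Q(e)$ by at most $-1/2+O(\tau)+O(1/n)<0$. So each step returns the preferred partition, and the four lines of the table repeat forever.
\end{proof}

\begin{thebibliography}{99}
\bibitem{banerjee} A.~Banerjee, I.~Dhillon, J.~Ghosh, S.~Merugu and D.~S.~Modha. A generalized maximum entropy approach to Bregman co-clustering and matrix approximation. \emph{J. Mach. Learn. Res.} 8, 2007.
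\bibitem{biau} G.~Biau, L.~Devroye and G.~Lugosi. On the performance of clustering in Hilbert spaces. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{deboor} C.~de Boor, K.~H\"ollig and S.~Riemenschneider. \emph{Box Splines}. Springer, 1993.
\bibitem{debreu} G.~Debreu. Excess demand functions. \emph{J. Math. Econom.} 1, 1974.
\bibitem{elkaroui} N.~El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38, 2010.
\bibitem{fabrikant} A.~Fabrikant and C.~H.~Papadimitriou. The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. In \emph{SODA}, 2008.
\bibitem{fraiman} N.~Fraiman and Z.~Li. Biclustering with alternating K-means. arXiv:2009.04550, 2020.
\bibitem{franca} G.~Fran\c{c}a, M.~L.~Rizzo and J.~T.~Vogelstein. Kernel $k$-groups via Hartigan's method. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 43, 2021.
\bibitem{hunter} D.~R.~Hunter and K.~Lange. A tutorial on MM algorithms. \emph{Amer. Statist.} 58, 2004.
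\bibitem{manthey} B.~Manthey, N.~Morawietz, J.~van Rhijn and F.~Sommer. Complexity of local search for Euclidean clustering problems. arXiv:2312.14916, 2023.
\bibitem{akkb} M.~Matabuena, J.~C.~Vidal, O.~H.~Madrid Padilla and D.~Sejdinovic. Kernel biclustering algorithm in Hilbert spaces. arXiv:2208.03675, 2022.
\bibitem{orponen} P.~Orponen. The computational power of discrete Hopfield nets with hidden units. \emph{Neural Comput.} 8, 1996.
\bibitem{pinkus} A.~Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.
\bibitem{rough} T.~Roughgarden and J.~R.~Wang. The complexity of the $k$-means method. In \emph{ESA}, 2016.
\bibitem{sejdinovic} D.~Sejdinovic, B.~Sriperumbudur, A.~Gretton and K.~Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.} 41, 2013.
\bibitem{telgarsky} M.~Telgarsky and A.~Vattani. Hartigan's method: $k$-means clustering without Voronoi. In \emph{AISTATS}, 2010.
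\bibitem{vattani} A.~Vattani. $k$-means requires exponentially many iterations even in the plane. \emph{Discrete Comput. Geom.} 45, 2011.
\end{thebibliography}

\end{document}
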